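\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\fH}{\mathrm H}
\newcommand{\bJ}{\boldsymbol J}
\newcommand{\bh}{\mathbf h}
\newcommand{\bS}{\mathbf S}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\one}{\mathbf 1}
\newcommand{\zs}[1]{\sideset{}{^\circ}\sum_{#1}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{A short proof of the central limit theorem\\
for order parameters of the Gardner problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Shcherbina and Tirozzi that the
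overlaps of the regularized Gardner model have jointly Gaussian fluctuations.
It rests on one interpolation and one linear equation, works for all values
of the parameters, and shows also that the replica symmetric equations have
exactly one solution.
\end{abstract}

\section{Introduction and Main Results}

Gardner \cite{G} asked what fraction of the sphere $(\bJ,\bJ)=N$ in
$\mathbb R^N$ satisfies the $p$ constraints
\[
S_\mu\equiv N^{-1/2}(\bxi^{(\mu)},\bJ)\ge k,\qquad \mu=1,\dots,p,
\]
given by random patterns $\bxi^{(\mu)}$. She found the exponential rate of
this fraction, as $p/N\to\alpha$, by the replica method (see \cite{MPV}).
Shcherbina and Tirozzi \cite{ST1} proved her formula by passing through the
Hamiltonian
\begin{equation}\label{H}
\cH(\bJ)=-\sum_{\mu=1}^p g(S_\mu)+h(\bh,\bJ)+\frac z2(\bJ,\bJ),
\qquad \bJ\in\mathbb R^N,
\end{equation}
where $z>0$, $h\ge0$ and, for some $\e>0$,
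\begin{equation}\label{g}
g(x)=\log\fH\Big(\frac{k-x}{\sqrt\e}\Big),\qquad
\fH(y)=\frac1{\sqrt{2\pi}}\int_y^\infty e^{-w^2/2}dw .
\end{equation}
In \cite{ST2} they went on to prove a central limit theorem for the overlaps
of this model. Our purpose is to give a simpler proof of that theorem.

As in \cite{ST2}, the components of the $\bxi^{(\mu)}$ and of $\bh$ are
independent standard Gaussian variables. About $g$ we use only that
\begin{equation}\label{cond}
g\le0,\qquad g''\le0,\qquad \sup_x|g^{(j)}(x)|<\infty\quad(j\ge2).
\end{equation}
For (\ref{g}), with any $k$ and any $\e>0$, this is checked in Section 3.

Let $\bJ^{(1)},\bJ^{(2)},\dots$ be replicas, that is, independent samples from
the Gibbs measure with density proportional to $e^{-\cH}$. We write
$\la\dots\ra$ for their average, $E$ for the average over the disorder, and
$\nu=E\la\dots\ra$. The order parameters are the overlaps
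$R_{l,m}=N^{-1}(\bJ^{(l)},\bJ^{(m)})$. The replica symmetric equations for a
pair $0\le q<R$ are
\begin{equation}\label{RS}
\frac q{(R-q)^2}=h^2+\alpha E\,\psi'(\sqrt q\,u)^2,\qquad
\frac1{R-q}=z-\alpha E\,\psi''(\sqrt q\,u),
\end{equation}
where $\psi(x)=\log E_\eta\exp g(x+\sqrt{R-q}\,\eta)$ and $u,\eta$ are standard
Gaussian variables. In the case (\ref{g}) one has
$\psi(x)=\log\fH\big((k-x)/\sqrt{R-q+\e}\big)$.

\begin{theorem}\label{thm:1}
Assume (\ref{cond}). For all $\alpha\ge0$, $z>0$, $h\ge0$ the system (\ref{RS})
has exactly one solution $(q(\alpha),R(\alpha))$, and it is continuous in
$\alpha$. As long as $p/N$ stays bounded,
\begin{equation}\label{rate}
\nu(R_{1,2})=q(p/N)+O(N^{-1}),\qquad \nu(R_{1,1})=R(p/N)+O(N^{-1}).
\end{equation}
\end{theorem}

Put $\dot\bJ=\bJ-\la\bJ\ra$ and
\[
T_{l,m}=N^{-1/2}(\dot\bJ^{(l)},\dot\bJ^{(m)}),\qquad
T_l=N^{-1/2}(\dot\bJ^{(l)},\la\bJ\ra),\qquad
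\dot q=N^{1/2}\big(\la R_{1,2}\ra-q(p/N)\big).
\]
The central limit theorem reads as follows.

\begin{theorem}\label{thm:2}
Assume (\ref{cond}), fix $\alpha\ge0$, $z>0$, $h\ge0$, and let $N,p\to\infty$
with $p/N\to\alpha$. For every $n$ the family
$\{\sqrt N(R_{l,m}-\nu(R_{l,m}))\}_{l\le m\le n}$ converges under $\nu$, in
distribution and with all moments, to a centered Gaussian family
$\{v_{l,m}\}$. There are constants $A,B,C\ge0$, depending only on
$\alpha,z,h,g$, such that for distinct $l,m,l',m'$ (and with
$v_{m,l}=v_{l,m}$)
\begin{equation}\label{cov}
Ev_{l,m}^2=A+2B+C,\qquad Ev_{l,m}v_{l,m'}=B+C,\qquad Ev_{l,m}v_{l',m'}=C .
\end{equation}
All joint moments of the variables $T_{l,m}$ $(l<m)$, $T_l$ and $\dot q$
converge to those of independent centered Gaussian variables with variances
$A$, $B$ and $C$ respectively. In particular their odd moments tend to zero, and
\begin{equation}\label{mom}
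\nu(T_{1,2}^{2n})\to(2n-1)!!\,A^n,\quad
\nu(T_1^{2n})\to(2n-1)!!\,B^n,\quad
E\dot q^{2n}\to(2n-1)!!\,C^n .
\end{equation}
Moreover $E(\la P\ra-\nu(P))^2\to0$ for every product $P$ of the $T_{l,m}$
$(l<m)$ and the $T_l$.
\end{theorem}

\begin{remark}\rm
This contains Theorem 2 and Remark 1 of \cite{ST2}, which treat (\ref{g}) with
$\alpha<2$, $k>0$, $\e\le\e^*(\alpha,k)$ and $z\le\e^{-1/3}$. Two misprints
should be kept in mind in the comparison. The factor $(2n-1)!!$, which the
recursions of \cite{ST2} also give, is printed there as
$\Gamma(2n-1)/\Gamma(n-1)$. The system (1.11) of \cite{ST2} is (\ref{RS}) once
its function $\mathrm A$ is read as $-(\log\fH)'$, without the factor
$(2\pi)^{-1/2}$. Also, since $p/N$ may converge arbitrarily slowly, the $q$ in
$\dot q$ has to be evaluated at $p/N$. It can be replaced by $q(\alpha)$ if
$p/N-\alpha=o(N^{-1/2})$; see Remark \ref{rem:2}.
\end{remark}

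The proof in \cite{ST2}, which is the only earlier one known to us, adapts
Talagrand's method for the Sherrington--Kirkpatrick model (see
\cite[Sections 1.8, 1.10]{T}, and \cite{SW,KN} for recent uses of it). It needs
two cavity interpolations, one removing a spin and one removing a pattern, and
concentration estimates for two auxiliary families of overlaps. The moments of
$T_{l,m}$, $T_l$ and $\dot q$ are then found by three successive inductions.
Each ends in a linear system, whose non-degeneracy is taken for granted. For
other models, Guerra and Toninelli \cite{GT} and Camilli, Contucci and Mingione
\cite{CCM1} obtain from the cavity method linear differential equations for the
characteristic function of the overlaps.

We also aim at a relation that characterizes the Gaussian law, as in Stein's
method (see \cite{Ch} for its use in spin glasses). Three observations shorten
the work.
\begin{enumerate}
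\item The spins range over $\mathbb R$, so the classical virial identity, an
exact integration by parts in $\bJ$, replaces the removal of a spin. No
auxiliary overlaps appear.
\item If replica sums are evaluated ``at zero replicas'', all moment recursions
become a single matrix equation. This is the convention of the physics
literature \cite{MPV} (compare \cite{AC}); here it only means evaluating a
polynomial at $0$.
\item The operator $M$ of that equation, which is the analogue of the
de~Almeida--Thouless Hessian \cite{AT}, need not be diagonalized or
computed. Linear test functions give $M\Sigma\approx\mathrm{Id}$, where
$\Sigma$ is the covariance of the overlaps, and in finite dimension this makes
$M$ invertible.
\end{enumerate}
We keep from \cite{ST2} and \cite[Sections 2.3, 3.1, 3.2]{T} the interpolation
that removes a pattern, and the idea of deriving concentration from convexity.
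What we need of both is proved below.

The third observation also gives Theorem \ref{thm:1}, when it is applied along a
path of models on which a solution of (\ref{RS}) stays constant. Such paths go
back to Guerra \cite{Gu}; see also \cite{CCM1}. In \cite{ST2} uniqueness is
quoted from \cite{ST1} and depends on the form (\ref{g}). For concave
$g\le0$ with bounded $g',g''$ and $\alpha<10$, it is shown in \cite{CCM2} that
the mean overlaps converge to some solution. Uniqueness is left open there, with
a reference to \cite[Research Problem 3.2.13]{T}.

Besides textbook facts, we use two results without proof. The first is the
Brascamp--Lieb inequality \cite[Theorem 4.1]{BL}: if a probability measure
$\pi$ on $\mathbb R^d$ has density $e^{-V}$ with $V\in C^2$ and
$\mathrm{Hess}\,V\ge\kappa>0$, then
\begin{equation}\label{BL}
\mathrm{Var}_\pi f\le\kappa^{-1}\pi(|\nabla f|^2).
\end{equation}
The second is the following bound \cite[Theorem II.13]{DS} for the operator norm
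of a $p\times N$ matrix $\Xi$ with independent standard Gaussian entries:
\begin{equation}\label{norm}
\mathrm{Prob}\{\|\Xi\|>\sqrt N+\sqrt p+y\}\le e^{-y^2/2}\qquad(y>0).
\end{equation}

\section{Proof of Main Results}

We begin with the summation convention. Call an array $f(a_1,\dots,a_r)$,
$a_i\in\{1,2,\dots\}$, \emph{$n$-invariant} if it is unchanged when a permutation
fixing $1,\dots,n$ is applied to all its indices. For given $n$ and $r$ these
arrays form a finite-dimensional space, with the norm $|f|=\max|f(a)|$. For
$m\ge n$ the sum of $f$ over $\{1,\dots,m\}^r$ is a polynomial in $m$, because an
orbit with $j$ distinct indices above $n$ contributes
$(m-n)\cdots(m-n-j+1)$ equal terms. We denote by $\sum^\circ f$ the value of this
polynomial at $m=0$. It does not depend on the choice of $n$, and it is the usual
sum if $f$ has finite support. For one index,
\[
\zs a f(a)=f(1)+\dots+f(n)-nf(n+1).
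\]
Thus, if a Hamiltonian $\cH$ and a function $f$ of $n$ replicas depend on a
parameter $\gamma$, the quotient rule reads
\begin{equation}\label{quot}
\partial_\gamma\la f\ra=\la\partial_\gamma f\ra
-\zs c\la f\,\partial_\gamma\cH^{(c)}\ra ,
\end{equation}
where $\cH^{(c)}$ is $\cH$ evaluated at the $c$-th replica.

These sums may be iterated in any order. Indeed, split the indices into two
groups $a$ and $b$. If $m\ge n$ and all indices of $a$ are at most $m$, then
$\sum_{b\le m}f(a,b)=\sum_jm^jf_j(a)$ with $n$-invariant $f_j$ and
$f_0=\sum^\circ_bf$. Summing over $a\le m$ and putting $m=0$ gives
$\sum^\circ_{a,b}=\sum^\circ_a\sum^\circ_b$. Being linear maps between
finite-dimensional spaces, the sums also preserve $O(\cdot)$ estimates.

We multiply invariant matrices by the rule
$(xy)_{a,b}=\sum^\circ_cx_{a,c}y_{c,b}$. This product is associative, its unit is
$I=(\delta_{a,b})$, and the matrix $\one$ with all entries equal to $1$ satisfies
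$\one^2=0$.

\medskip
Next we set up the interpolation. Fix any $0\le q\le R$, not necessarily a
solution of (\ref{RS}), and put
\[
Q=(R-q)I+q\one,\qquad W_{a,b}=\sqrt N\,(R_{a,b}-Q_{a,b}).
\]
Add a standard Gaussian variable $u$ to the disorder and a real variable $\eta$ to
the spins. For $p\ge1$ and $0\le t\le1$ let
\begin{align*}
s&=\sqrt t\,S_p+\sqrt{1-t}\,\big(\sqrt q\,u+\sqrt{R-q}\,\eta\big),\\
\cH_t(\bJ,\eta)&=-\sum_{\mu<p}g(S_\mu)-g(s)+h(\bh,\bJ)
+\frac z2(\bJ,\bJ)+\frac{\eta^2}2 .
\end{align*}
Let $\la\dots\ra_t$ and $\nu_t=E\la\dots\ra_t$ be the corresponding averages,
and $s_a$ the value of $s$ in the $a$-th replica. At $t=1$ we have $s=S_p$ and
recover $\nu$.

Throughout, $F$ denotes a polynomial in finitely many $W_{a,b}$, and $\phi$ a
polynomial in finitely many $g^{(j)}(s_a)$ with $j\ge1$. At $t=0$ the pair
$(u,\eta)$ decouples from $\bJ$, which then follows the model with $p-1$ patterns.
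Hence
\begin{equation}\label{fact}
\nu_0(\phi F)=\overline\phi\;\nu_0(F),
\end{equation}
where $\overline\phi=\nu_0(\phi)$ depends on the parameters only through $(q,R)$.

The constants $K$ and those in $O(\cdot)$ may depend on $g$, $F$, $\phi$, the
number of replicas and the order of a moment. They are uniform in $N$ and $t$,
and in the parameters as long as $p/N$, $z$, $1/z$, $h$, $R$ stay bounded. The
only a priori estimates we need are the following; they are proved in Section 3.

\begin{proposition}\label{pro:1}
For every $r\ge1$,
\[
\nu_t(|R_{a,b}|^r)\le K,\qquad
\nu_t(|W_{a,b}-\nu_t(W_{a,b})|^r)\le K,\qquad
\nu_t(|\phi|^r)\le K .
\]
Moreover $\nu_t(\phi F)$ is continuous in $t\in[0,1]$, and $\overline\phi$ is
continuous in $(q,R)$.
\end{proposition}

The proof also shows that, for fixed $N$, Gibbs averages of polynomially bounded
functions grow at most polynomially in the disorder (see (\ref{size})). This
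justifies the differentiations and integrations by parts below.

Define commuting operators $D_a$, which preserve the class of functions $\phi$,
and matrices $U$, $\dot U$, $\Lambda$ by
\[
D_a\phi=\frac{\partial\phi}{\partial s_a}+g'(s_a)\phi,\qquad
U_{a,b}=D_aD_b1,\qquad \dot U=U-\overline U,\qquad
\Lambda=zI-h^2\one-\alpha\overline U .
\]
With $\psi',\psi''$ evaluated at $\sqrt q\,u$, we have
$\overline U_{1,2}=E\psi'^2$ and $\overline U_{1,1}=E(\psi''+\psi'^2)$. Therefore
\begin{equation}\label{Lambda}
\Lambda=(z-\alpha E\psi'')I-(h^2+\alpha E\psi'^2)\one .
\end{equation}
The matrices $\Lambda$ and $Q$ commute. Since $\one^2=0$, \emph{the equation
$\Lambda Q=I$ holds if and only if $q<R$ and $(q,R)$ solves (\ref{RS})}.

\begin{lemma}\label{lem:1}
For $0<t<1$,
\begin{equation}\label{der}
\frac d{dt}\nu_t(\phi F)
=\frac12\zs{c,d}\nu_t\big((R_{c,d}-Q_{c,d})(D_cD_d\phi)F\big).
\end{equation}
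Furthermore,
\begin{equation}\label{lip}
\Big|\frac d{dt}\nu_t(W)\Big|\le K,\qquad
\Big|\frac{\partial\nu(W)}{\partial z}\Big|
+\Big|\frac{\partial\nu(W)}{\partial(h^2)}\Big|\le KN .
\end{equation}
\end{lemma}

\pf{Proof.}
Integrate by parts in $\bxi^{(p)}$, in $u$ and in $\bh$, using (\ref{quot}), and in
$\eta^{(c)}$ inside the Gibbs average. This gives
\begin{align}
\nu_t(S_p^{(c)}\phi F)&=\sqrt t\,\zs d\nu_t\big(R_{c,d}(D_d\phi)F\big),
\label{ibp1}\\
\nu_t(u\phi F)&=\sqrt{(1-t)q}\,\zs d\nu_t\big((D_d\phi)F\big),\label{ibp2}\\
\nu\big((\bh,\bJ^{(c)})F\big)&=-hN\zs d\nu(R_{c,d}F),\label{ibp3}\\
\nu_t(\eta^{(c)}\phi F)&=\sqrt{(1-t)(R-q)}\;\nu_t\big((D_c\phi)F\big).
\label{ibp4}
\end{align}
By (\ref{quot}), the left side of (\ref{der}) equals
$\sum^\circ_c\nu_t\big((\partial_ts_c)(D_c\phi)F\big)$. Applying (\ref{ibp1}),
(\ref{ibp2}) and (\ref{ibp4}) to the three terms of $\partial_ts_c$ gives
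(\ref{der}). In the same way (\ref{quot}) and (\ref{ibp3}) give
\[
\frac{\partial\nu(F)}{\partial z}=-\frac N2\zs c\nu(R_{c,c}F),\qquad
\frac{\partial\nu(F)}{\partial(h^2)}=\frac N2\zs{c,d}\nu(R_{c,d}F).
\]
In these formulas, and in (\ref{der}) with $\phi=1$, take $F=W_{a,b}-w$, where
the constant $w$ is the mean of $W_{a,b}$ at the point of differentiation. Then
(\ref{lip}) follows from Proposition \ref{pro:1} and H\"older's inequality.
\epf

Let $V_n$ be the space of symmetric $n$-invariant matrices. We define three linear
operators on it:
\begin{gather*}
(Lx)_{a,b}=\frac12\zs{c,d}\overline{D_cD_d\dot U_{a,b}}\;x_{c,d},\qquad
Mx=\frac12(\Lambda x\Lambda-\alpha Lx),\\
(\Sigma x)_{a,b}=\zs{c,d}\nu(W_{a,b}W_{c,d})\,x_{c,d}.
\end{gather*}
Let $\partial F$ be the symmetric, finitely supported matrix such that
$dF=\sum_{a,b}(\partial F)_{a,b}\,dW_{a,b}$. If $F$ involves only the replicas
$1,\dots,n$, then the matrices $\nu(WF)$ and $\nu(\partial F)$ belong to $V_n$.

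\begin{lemma}\label{lem:2}
Let $\alpha=p/N$ and $|\nu(W)|\le K_0$. Then, with constants depending also on
$K_0$,
\begin{equation}\label{main}
\sqrt N(\Lambda Q-I)\,\nu(F)+\Lambda\,\nu(WF)-\alpha\big(L\nu(WF)\big)Q
=2\nu(\partial F)\,Q+O(N^{-1/2}).
\end{equation}
\end{lemma}

\pf{Proof.}
By (\ref{lip}) and Proposition \ref{pro:1}, all moments of $W_{a,b}$ under
$\nu_t$ are bounded. Hence the derivative (\ref{der}) is $O(N^{-1/2})$ for every
$\phi$ and $F$. Together with (\ref{fact}) this gives
\begin{equation}\label{cav0}
\nu_t(\phi F)=\overline\phi\,\nu_0(F)+O(N^{-1/2})
=\overline\phi\,\nu(F)+O(N^{-1/2}).
\end{equation}
Now integrate (\ref{der}) over $t$ with $\phi=\dot U_{a,b}$, for which
$\nu_0(\phi F)=0$, and apply (\ref{cav0}) to each term
$\nu_t((D_cD_d\phi)W_{c,d}F)$. We obtain
\begin{equation}\label{cav1}
\sqrt N\,\nu(\dot UF)=L\nu(WF)+O(N^{-1/2}).
\end{equation}

The divergence of the vector field $\bJ^{(b)}Fe^{-\cH(\bJ^{(a)})}$ in the
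variable $\bJ^{(a)}$ has integral zero. Since
$(\bJ^{(b)},\nabla_{\bJ^{(a)}}F)=2\sqrt N\sum_c(\partial F)_{a,c}R_{c,b}$, this
means that
\[
\frac1N\,\nu\Big(\big(\bJ^{(b)},\nabla\cH(\bJ^{(a)})\big)F\Big)
=\delta_{a,b}\,\nu(F)+\frac2{\sqrt N}\sum_c\nu\big((\partial F)_{a,c}R_{c,b}\big).
\]
By the symmetry between the patterns, the left side is
\[
z\,\nu(R_{a,b}F)+\frac hN\,\nu\big((\bh,\bJ^{(b)})F\big)
-\alpha\,\nu\big(S_p^{(b)}g'(s_a)F\big).
\]
Apply (\ref{ibp3}), and (\ref{ibp1}) at $t=1$, noting that $D_cg'(s_a)=U_{a,c}$.
We arrive at the exact identity
\begin{equation}\label{exact}
\zs c\nu\big((\Lambda_{a,c}-\alpha\dot U_{a,c})R_{c,b}F\big)
=\delta_{a,b}\,\nu(F)+\frac2{\sqrt N}\sum_c\nu\big((\partial F)_{a,c}R_{c,b}\big).
\end{equation}
Multiply it by $\sqrt N$ and substitute $R_{c,b}=Q_{c,b}+N^{-1/2}W_{c,b}$. The
terms $\nu(\dot U_{a,c}W_{c,b}F)$ are $O(N^{-1/2})$ by (\ref{cav0}), and
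(\ref{cav1}) turns the rest into (\ref{main}).
\epf

\begin{lemma}\label{lem:3}
Let $\alpha=p/N$, $|\nu(W)|\le K_0$ and $\Lambda Q=I$. Then
$M\Sigma=\mathrm{Id}+O(N^{-1/2})$ on each $V_n$, and
\begin{equation}\label{stein}
\nu(W_{a,b}F)=\sum_{c,d}\nu(W_{a,b}W_{c,d})\,\nu\big((\partial F)_{c,d}\big)
+O(N^{-1/2}).
\end{equation}
In particular, taking $F=1$, we have $\nu(W)=O(N^{-1/2})$.
\end{lemma}

\pf{Proof.}
The first term of (\ref{main}) vanishes. Multiplying on the right by the bounded
matrix $\Lambda/2$, we get
\begin{equation}\label{M}
M\nu(WF)=\nu(\partial F)+O(N^{-1/2}).
\end{equation}
For $F=W_{c,d}$ this says
\[
\big(M\nu(WW_{c,d})\big)_{a,b}
=\tfrac12(\delta_{a,c}\delta_{b,d}+\delta_{a,d}\delta_{b,c})+O(N^{-1/2}).
\]
The error is a $0$-invariant array in $a,b,c,d$, so the estimate is uniform in
these indices. Multiply by $x_{c,d}$, where $x\in V_n$, apply
$\sum^\circ_{c,d}$, and exchange the order of summation. The result is
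$M\Sigma x=x+O(N^{-1/2}|x|)$.

For large $N$ the operator $M\Sigma$ is therefore invertible. Since $V_n$ is
finite-dimensional, so is $M$. Since $\Sigma$ is bounded by
Proposition \ref{pro:1},
\[
M^{-1}=\Sigma(M\Sigma)^{-1}=\Sigma+O(N^{-1/2}).
\]
Applying $M^{-1}$ to (\ref{M}) gives (\ref{stein}). For bounded $N$ there is
nothing to prove, as all terms are bounded.
\epf

\pf{Proof of Theorem \ref{thm:1}.}
For $\alpha=0$ the system (\ref{RS}) is solved explicitly. Let $\alpha>0$ and
$p=\lfloor\alpha N\rfloor$.

To find a solution, take $q=\nu(R_{1,2})=N^{-1}E|\la\bJ\ra|^2$ and
$R=\nu(R_{1,1})$. Then $0\le q\le R\le K$, by Proposition \ref{pro:1} with $t=1$
and $Q=0$. With this choice $\nu(W)=0$, so (\ref{main}) with $F=1$ gives
$\Lambda Q-I\to0$. By the continuity of $\overline U$, any limit point of
$(q,R)$ solves (\ref{RS}). This solution is bounded when $\alpha$ is.

Now let $(q,R)$ be any solution. We add the patterns one at a time. For
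$0\le j\le p$ let $\nu^{j}$ be the average for the model (\ref{H}) with $j$
patterns and with the parameters
\[
z_j=z-(\alpha-j/N)E\psi'',\qquad h_j^2=h^2+(\alpha-j/N)E\psi'^2 .
\]
By (\ref{Lambda}), every triple $(j/N,z_j,h_j)$ has the same matrix $\Lambda$
as $(\alpha,z,h)$. So $\Lambda Q=I$ for all these models. The numbers $z_j,h_j$
are bounded, and $z_j$ lies between $z$ and $z_0=1/(R-q)\ge1/R$. Hence all our
constants are uniform in $j$.

For $j=0$ the Gibbs measure is Gaussian, with mean $-h_0\bh/z_0$ and variance
$1/z_0=R-q$ in each coordinate. Since $h_0^2/z_0^2=q$, we have $\nu^0(W)=0$. To
pass from $\nu^j$ to $\nu^{j-1}$ one changes $z$ and $h^2$ by $O(1/N)$ and then
moves $t$ from $1$ to $0$. So (\ref{lip}) gives
\[
|\nu^j(W)-\nu^{j-1}(W)|\le K_1 .
\]
If $|\nu^{j-1}(W)|\le1$, then Lemma \ref{lem:3} applies to $\nu^j$ with
$K_0=K_1+1$ and yields
\begin{equation}\label{boot}
|\nu^j(W)|\le K_2N^{-1/2}.
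\end{equation}
Here $K_1$ and $K_2$ do not depend on $j$ or $N$. For $N\ge K_2^2$ the right
side is at most $1$, so by induction (\ref{boot}) holds for all $j\le p$.

The parameters $(z_p,h_p^2)$ differ from $(z,h^2)$ by $O(1/N)$, so
$|\nu(W)|\le K$ by (\ref{lip}). Thus every solution equals
$\lim_N(\nu(R_{1,2}),\nu(R_{1,1}))$, which proves uniqueness. The solution is
continuous in $\alpha$ because it is unique and locally bounded, and $\Lambda Q$
is continuous in $(\alpha,q,R)$. Local boundedness also makes $K_2$ uniform for
bounded $\alpha$. Finally, for $\alpha=p/N$ we have $\nu^p=\nu$, and
(\ref{boot}) is (\ref{rate}).
\epf

\pf{Proof of Theorem \ref{thm:2}.}
Take $q=q(p/N)$ and $R=R(p/N)$. By Theorem \ref{thm:1}, $\nu(W)\to0$ and
Lemma \ref{lem:3} applies. By the continuity statements in
Theorem \ref{thm:1} and Proposition \ref{pro:1}, $M$ converges on each $V_n$
to an operator $M_\infty$ determined by $\alpha,z,h,g$. Since $\Sigma$ is bounded
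and $M\Sigma\to\mathrm{Id}$, the operator $M_\infty$ is invertible and
$\Sigma\to M_\infty^{-1}$. Applying $\Sigma$ to finitely supported matrices, we
see that every $\nu(W_{a,b}W_{c,d})$ converges.

Let $\{v_{a,b}\}$ be the centered Gaussian family with the limiting covariance.
In the limit (\ref{stein}) becomes Wick's recursion for its moments. By induction
on the degree, all joint moments of the $W_{a,b}$ converge to those of the
$v_{a,b}$. Gaussian laws are determined by their moments, so we also have
convergence in distribution. As $\nu(W)\to0$, the same holds for $W-\nu(W)$.

It remains to express this in terms of $T_{l,m}$, $T_l$ and $\dot q$. For
$l\ne m$,
\[
W_{l,m}=T_{l,m}+T_l+T_m+\dot q ,
\]
and the variables $T_{l,m}$ $(l<m)$, $T_l$, $\dot q$ are pairwise orthogonal
under $\nu$. Looking at $\nu(W_{1,2}W_{3,4})$, $\nu(W_{1,2}W_{1,3})$ and
$\nu(W_{1,2}^2)$ in turn, we see that $E\dot q^2$, $\nu(T_1^2)$ and
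$\nu(T_{1,2}^2)$ have limits $C$, $B$ and $A$, and that (\ref{cov}) holds. We
may therefore write
\[
v_{l,m}=\tau_{l,m}+\tau_l+\tau_m+\tau\qquad(l\ne m),
\]
with independent centered Gaussian variables $\tau_{l,m}=\tau_{m,l}$, $\tau_l$,
$\tau$ of variances $A$, $B$, $C$.

In a product of factors $T_{l,m}$, $T_l$, $\dot q$, replace these factors
respectively by
\[
W_{l,m}-W_{l,a}-W_{m,b}+W_{a,b},\qquad W_{l,a}-W_{a,b},\qquad W_{a,b},
\]
using two new replicas $a,b$ for each factor. Averaging over the new replicas
restores the original product, so its mean is unchanged. The mean therefore
converges to that of the same expression in the $v$'s. There, averaging over the
$\tau$'s that carry a new index leaves the corresponding product of
$\tau_{l,m}$, $\tau_l$, $\tau$. This proves the statement on joint moments, and
with it (\ref{mom}).

Finally, $E\la P\ra^2=\nu(PP')$, where $P'$ is a copy of $P$ on a disjoint set
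of replicas. By the independence of the $\tau$'s, this has the same limit as
$\nu(P)^2$.
\epf

\begin{remark}\label{rem:2}\rm
Choose $Q$ so that $\nu(W)=0$, and use (\ref{cav0}) with $t=0$, $\phi=1$,
$F=W_{1,2}$. It shows that removing one pattern changes $\nu(R_{1,2})$ by
$O(1/N)$. By Theorem \ref{thm:1}, $q(\alpha)$ is therefore locally Lipschitz.
Hence $\sqrt N(q(p/N)-q(\alpha))\to0$ whenever $p/N-\alpha=o(N^{-1/2})$.
\end{remark}

\begin{remark}\rm
The constants can be read off from $M_\infty^{-1}$. For example, let $x$ be the
symmetric matrix whose nonzero entries on or above the diagonal are
$x_{1,3}=x_{2,4}=1$ and $x_{1,4}=x_{2,3}=-1$. Then
$\Lambda x\Lambda=(R-q)^{-2}x$, $Lx=E(\psi''^2)\,x$ and $\Sigma x\to2Ax$. So
$A^{-1}=(R-q)^{-2}-\alpha E(\psi''^2)$, as in Lemma 3 of \cite{ST2}.
\end{remark}

\section{Auxiliary results}

We use (\ref{BL}) in the following standard form. For $r=2,4,8,\dots$, and $f$
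growing at most polynomially together with its gradient,
\begin{equation}\label{BLr}
\|f-\pi(f)\|_r\le K(r,\kappa)\,\|\nabla f\|_r ,
\end{equation}
where the norms are those of $L^r(\pi)$. Indeed, let $\pi(f)=0$ and $r\ge4$. Then
(\ref{BL}) for $f^{r/2}$ and H\"older's inequality give
\[
\|f\|_r^r\le\|f\|_{r/2}^r+\frac{r^2}{4\kappa}\|f\|_r^{r-2}\|\nabla f\|_r^2 .
\]
One of the two terms on the right is at least half of the left side, and
(\ref{BLr}) follows by induction on $r$.

\pf{Proof of Proposition \ref{pro:1}.}
We may assume that $r\ge2$ is a power of $2$. Put $x=(\bJ,\eta)$. Since $g$ is
concave, $\mathrm{Hess}\,\cH_t\ge\kappa=\min(z,1)$. So (\ref{BL}) and (\ref{BLr})
hold for $\la\dots\ra_t$, with any number of replicas. They also hold for the
Gaussian disorder $(\Xi,\bh,u)$, where $\Xi$ is the matrix of patterns. By
(\ref{norm}), all moments of
\[
Y=1+|u|+N^{-1/2}\big(\|\Xi\|+|\bh|\big)
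\]
are bounded. Write $\bS=(S_1,\dots,S_{p-1},s)=Xx+y$, where the matrix $X$ and the
vector $y$ are affine in the disorder and $\|X\|+|y|\le KY$. With $g'$ applied to
each coordinate, the boundedness of $g''$ gives
\begin{equation}\label{gS}
|g'(\bS)|\le KY(\sqrt N+|x|),\qquad |\nabla\cH_t(0)|\le KY^2\sqrt N .
\end{equation}

By convexity $\kappa|x|^2\le(x,\nabla\cH_t(x)-\nabla\cH_t(0))$, and integration
by parts gives $\la(x,\nabla\cH_t(x))\ra_t=N+1$. Hence
$\kappa\la|x|^2\ra_t\le N+1+KY^2\sqrt N\la|x|^2\ra_t^{1/2}$. Together with
(\ref{BLr}) for $f=|x|$, this gives
\begin{equation}\label{size}
\la|x|^r\ra_t^{1/r}\le KY^2\sqrt N ,
\end{equation}
and the first estimate of the proposition follows.

For the second estimate, note that
$|\nabla W_{a,b}|\le N^{-1/2}(|\bJ^{(a)}|+|\bJ^{(b)}|)$. By (\ref{BLr}) and
(\ref{size}),
\begin{equation}\label{thermal}
\big\la|W_{a,b}-\la W_{a,b}\ra_t|^r\big\ra_t^{1/r}\le KY^2 .
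\end{equation}
To control the fluctuations of $\la W_{a,b}\ra_t$, let $\delta$ denote the
derivative along a unit vector in the space of the disorder. Then
$\|\delta X\|\le N^{-1/2}$ and $|\delta y|+|\delta\bh|\le K$, and
\[
\nabla_x\delta\cH_t=-(\delta X)^Tg'(\bS)
-X^T\mathrm{diag}\big(g''(\bS)\big)\big((\delta X)x+\delta y\big)
+(h\,\delta\bh,0).
\]
By (\ref{gS}) this vector has length at most $KY(1+N^{-1/2}|x|)$. By (\ref{BL}) and
(\ref{size}), the Gibbs variance of $\delta\cH_t$ is thus at most $KY^6$. Now
$-\delta\la W_{a,b}\ra_t$ is the Gibbs covariance of $W_{a,b}$ and
$\sum_{c\in\{a,b\}}\delta\cH_t^{(c)}$. In view of (\ref{thermal}), the gradient
of $\la W_{a,b}\ra_t$ in the disorder has length at most $KY^5$. So (\ref{BLr})
for the Gaussian measure gives $E|\la W_{a,b}\ra_t-\nu_t(W_{a,b})|^r\le K$. With
(\ref{thermal}), this is the second estimate.

For the third estimate it suffices, by (\ref{cond}), to bound the moments of
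$g'(s)$. For all $w$ we have $0\ge g(s+w)\ge g(s)+wg'(s)-Kw^2$, and therefore
$g'(s)^2\le4K|g(s)|$. Let $\la\dots\ra_-$ be the Gibbs average with the term
$g(s)$ deleted from $\cH_t$. An increasing and a decreasing function of $|g(s)|$
are negatively correlated, so
\[
\la|g(s)|^r\ra_t=\frac{\la|g(s)|^re^{-|g(s)|}\ra_-}{\la e^{-|g(s)|}\ra_-}
\le\la|g(s)|^r\ra_-\le K\la1+s^{2r}\ra_- .
\]
Under $E\la\dots\ra_-$ the vector $\bJ$ has the same law as under $\nu_0$. Given
$\bJ$, the variable $s$ is centered Gaussian with variance
$tN^{-1}|\bJ|^2+(1-t)R$. So the mean of the right side is bounded, by the first
estimate.

Finally, for fixed $N$ and fixed disorder, $\la\phi F\ra_t$ is continuous in
$(t,q,R)$ by dominated convergence. By the estimates just proved it is locally
bounded in $L^2$ of the disorder, hence uniformly integrable. This gives the
continuity statements.
\epf

\pf{Proof of (\ref{cond}) for the function (\ref{g}).}
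Clearly $g\le0$. Write
\[
\log\fH(y)=-\frac{y^2}2-\log\sqrt{2\pi}+\log\int_0^\infty e^{-yw-w^2/2}\,dw .
\]
The $j$-th derivative of the last term is $(-1)^j$ times the $j$-th cumulant of
the probability measure on $(0,\infty)$ with density proportional to
$e^{-yw-w^2/2}$. Inequalities (\ref{BL}) and (\ref{BLr}) hold for this measure
and $f(w)=w$, with $\kappa=1$: add the convex penalty $\lambda\max(-w,0)^3$ to
the potential on $\mathbb R$, and let $\lambda\to\infty$. So the variance is at
most $1$, which gives $(\log\fH)''\le0$. The central moments, and hence the
cumulants of each order $j\ge2$, are bounded uniformly in $y$.
\epf

\end{document}
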